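# How Many Regular Sources Identify a Bounded Measurable Diffusion Coefficient in Dimension $d\geqslant3$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the identification of a measurable scalar coefficient $\lambda\leqslant\sigma\leqslant\lambda^{-1}$ in the Dirichlet problem $-\operatorname{div}(\sigma\nabla\phi)=y$ on a bounded domain in $\mathbb R^d$, $d\geqslant3$. The data are the solutions for finitely many fixed sources. The sources are assumed to be regular, that is, locally divergences of Hölder continuous fields. This includes all of $L^p$ with $p>d$.

We prove that $d-1$ regular sources never determine all such coefficients, however small the contrast $\lambda^{-2}>1$ is. If the contrast exceeds a constant depending only on $d$, then $d$ regular sources never do. Both bounds are sharp: the least number of regular sources is exactly $d$ for small contrast and exactly $d+1$ for large contrast.

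**Keywords:** Parameter Identification, Interior Data, Measurable Coefficients, Non-uniqueness, Convex Integration.

## 1 Introduction

This paper concerns the boundary value problem

$$-\operatorname{div}(\sigma\nabla\phi)=y\ \text{ in }\Omega,\qquad \phi=0\ \text{ on }\partial\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^d$ is a bounded domain, $y\in H^{-1}(\Omega)$, and the scalar coefficient belongs to

$$\mathbb A_\lambda=\{\sigma\in L^\infty(\Omega):\lambda\leqslant\sigma\leqslant\lambda^{-1}\},\qquad 0<\lambda<1 .$$

We write $F_D(\sigma,y)\in H^1_0(\Omega)$ for the solution. Sources $y_1,\dots,y_m$ are said to *determine* $\mathbb A_\lambda$ if the map

$$\mathbb A_\lambda\ni\sigma\mapsto\big(F_D(\sigma,y_1),\dots,F_D(\sigma,y_m)\big) \tag{2}$$

is injective.

Maass and Muoi [15] use the recovery of $\sigma$, with $d=2$ and $m=1$, to test semismooth quasi-Newton methods. They minimize a convex energy functional (see [12, 14]) plus a weighted $\ell^1$-penalty over bounded measurable coefficients. No algorithm can recover every admissible coefficient unless (2) is injective. We therefore ask how many experiments injectivity requires.

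For a single source, uniqueness has been proved under regularity assumptions on $\sigma$, see e.g. [21, 2, 8, 4]. Bonito, Cohen, DeVore, Petrova and Welper [8] obtain Hölder stability for bounded, strictly positive $y$ and $\sigma\in H^1$, and also for $\sigma\in H^s$ with certain $s<1$. They ask whether some single source determines the whole class of measurable coefficients.

For several solutions, the usual hypothesis is that their gradients span $\mathbb R^d$, see [6, 1]. The difference $\vartheta$ of two smooth coefficients with common solutions $\phi_i$ satisfies $\nabla\phi_i\cdot\nabla\vartheta+\vartheta\Delta\phi_i=0$. If the gradients span, this gives a linear differential equation for $\vartheta$ along every curve, so a compactly supported $\vartheta$ vanishes.

The closest negative results in the literature concern other problems. Crippa, Gusev, Spirito and Wiedemann [11] show that the chain rule for the divergence fails for bounded vector fields in three dimensions. Their fields need not be parallel to a gradient. The preprint [20] constructs two measurable scalar conductivities in $\mathbb R^3$ with the same boundary measurements. Here, the solutions for prescribed sources must agree throughout the domain.

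We answer the question for $d\geqslant3$ and for *regular* sources, which are locally divergences of Hölder continuous fields. Let $N(\lambda)$ be the least number of regular sources that determine $\mathbb A_\lambda$. We prove that $N(\lambda)\in\{d,d+1\}$ for every $\lambda$, and that

$$N(\lambda)=d+1\quad\text{for }\lambda<\lambda_0,\qquad N(\lambda)=d\quad\text{for }\lambda\geqslant\lambda_1, \tag{3}$$

where $\lambda_0,\lambda_1\in(0,1)$ depend only on $d$.

The main point is the lower bounds, which hold for every choice of regular sources. For large contrast and $d$ linearly independent sources, we find two coefficients with the same $d$ solutions, although the gradients span $\mathbb R^d$ at almost every point where the coefficients differ. The case $m=1$ answers the question of [8] negatively for regular sources and $d\geqslant3$. We prove no lower bound for arbitrary sources in $H^{-1}$.

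The counterexamples are built by convex integration under a constraint, in the spirit of Müller and Šverák [18]. We use the classical layering formula [5, 17] and a staircase laminate, a device from [10, 9]. The step specific to our problem is a contraction. A pair of conductivity matrices that is almost proportional can be split into exactly proportional pairs and pairs whose defect is half as large. The latter always have conductivity $I$, so the splitting can be repeated without increasing the contrast.

Section 2 collects the tools. Section 3 contains the algebraic part of the construction, and Section 4 proves non-uniqueness. Section 5 gives the matching uniqueness results, and Section 6 deduces (3).

## 2 Auxiliary results

From now on $d\geqslant3$. We write $a\otimes b=ab^T$ and denote the standard basis by $e_i$. For $U=(u_1,\dots,u_m)$, the matrix $\nabla U$ has columns $\nabla u_i$. The mean of $f$ over $Q$ is $f_Q$, and $\|f\|_{p,Q}=(|Q|^{-1}\int_Q|f|^p)^{1/p}$.

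**Definition 2.1** *A source $y\in H^{-1}(\Omega)$ is regular on a ball $B\subset\subset\Omega$ if $y=\operatorname{div}G$ in $B$ for a Hölder continuous field $G$. It is regular if this holds on every such ball.*

Every $y\in L^p(\Omega)$ with $p>d$ is regular, since the gradient of its Newtonian potential is in $W^{1,p}_{loc}$. If $\sigma$ is smooth and $y$ is regular on $B$, then $\nabla F_D(\sigma,y)$ is locally Hölder continuous in $B$ by Schauder theory.

We use the following known facts.

* **(T1)** (Bogovskiĭ's operator, see [22].) Let $\mathbb B$ be a ball and $0<\gamma<1$. There is a linear map $h\mapsto v$, from mean-zero functions in $C^\gamma_c(\mathbb B)$ to fields in $C_c^{1,\gamma}(\mathbb B)$, with $\operatorname{div}v=h$ and $\|v\|_{C^{1,\gamma}}\leqslant C\|h\|_{C^\gamma}$.
* **(T2)** [16] There are $p>2$ and $C$, depending on $d,\lambda$, with the following property. If $\sigma\in\mathbb A_\lambda$, $w\in H^1(B_r)$ and $\operatorname{div}(\sigma\nabla w+g)=0$ in $B_r$, then $\|\nabla w\|_{p,B_{3r/4}}\leqslant C(\|\nabla w\|_{2,B_r}+\sup|g|)$.
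* **(T3)** [19] If $Q$ is a cube, $1<p<\infty$, $\rho\in L^p(Q)$ and $\partial_l\rho=\operatorname{div}H_l$ in $Q$ for all $l$, then $\|\rho-\rho_Q\|_{p,Q}\leqslant C(d,p)\sum_l\|H_l\|_{p,Q}$.
* **(T4)** [13] For a cube $Q$ we have $\|\rho-\rho_Q\|_{4,Q}\leqslant C(d)\sup_{Q'}\|\rho-\rho_{Q'}\|_{1,Q'}$, where $Q'$ ranges over the subcubes of $Q$.

Our construction starts at a point where the gradients are independent.

**Lemma 2.1** *Let $m\leqslant d$, and let $y_1,\dots,y_m$ be linearly independent and regular on $B$. Let $\sigma^0\in C^\infty(\mathbb R^d)$ and $0<\varepsilon<\min_{\overline\Omega}\sigma^0$. There are $\psi\in C_c^\infty(\Omega)$ with $|\psi|<\varepsilon$ and $x_0\in B$ such that the vectors $\nabla F_D(\sigma^0+\psi,y_i)(x_0)$ are linearly independent.*

*Proof.* Choose $\psi$ and $x_0$ to maximize the rank of these vectors, and suppose that it is less than $m$. Put $\sigma=\sigma^0+\psi$. For $\chi\in C_c^\infty(\Omega\setminus\{x_0\})$, let $M(t)$ have columns $\nabla F_D(\sigma+t\chi,y_i)(x_0)$. By interior estimates, $M$ is differentiable at $0$.

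Take $c\neq0$ with $M(0)c=0$ and $\nu\ne0$ with $\nu^TM(0)=0$. The rank cannot increase for small $t$, so $\nu^TM'(0)c=0$. Let $w=F_D(\sigma,\sum c_iy_i)\neq0$. Let $\mathbb G$ be the Green function of $\sigma$, and put $\Gamma=\nu\cdot\nabla_x\mathbb G(x_0,\cdot)$. Then

$$\nu^TM'(0)c=-\int_\Omega\chi\,\nabla w\cdot\nabla\Gamma .$$

Since $\chi$ is arbitrary, $\nabla w\cdot\nabla\Gamma=0$ a.e.

Away from $x_0$, the function $\Gamma$ is a bounded $H^1$ solution of $\operatorname{div}(\sigma\nabla\Gamma)=0$ with zero boundary values. Let $q\geqslant0$ be bounded and Lipschitz, and let it vanish near $w(x_0)$. As $w$ is continuous at $x_0$, we may test with $q(w)\Gamma$, which gives $\int\sigma q(w)|\nabla\Gamma|^2=0$.

At a density point of $\{\nabla\Gamma=0\}$, all derivatives of $\Gamma$ would vanish. Since $\Gamma$ is not constant, strong unique continuation [3] gives $\nabla\Gamma\neq0$ a.e. Hence $q(w)=0$ for all such $q$. Thus $w$ is constant and therefore zero, a contradiction. ∎

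In the rest of this section and in Section 3, we fix $m\in\{d-1,d\}$. We seek scalars $\sigma$ and $\vartheta\neq0$ with $-\operatorname{div}(\sigma\nabla\phi_i)=y_i$ and $\operatorname{div}(\vartheta\nabla\phi_i)=0$. We first replace $\sigma$ and $\vartheta$ by symmetric matrices $A$ and $S$.

**Definition 2.2** *A state is a triple $z=(E,J,W)$ of $d\times d$ matrices such that $\det E>0$ and $E^TJ$, $E^TW$ are symmetric. Equivalently, $z=[E,A,S]:=(E,AE,SE)$ with $\det E>0$ and $A,S$ symmetric. We denote the set of states by $\mathcal Z$ and put*

$$\mathcal W=\{[E,A,S]:\lambda I<A<\lambda^{-1}I,\ -A<S<A\},$$
$$\mathcal K=\{[E,aI,\rho aI]:\lambda<a<\lambda^{-1},\ |\rho|<1\}.$$

**Definition 2.3** *Two states with difference $(\Delta E,\Delta J,\Delta W)$ are compatible if there are a unit vector $n$ and a vector $c$ with $\Delta E=n\otimes c$ and $n^T\Delta J=0$, and if one of the following holds:*

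1. *$n^T\Delta W=0$;*
2. *$m=d-1$, $c=0$ and $n^T\Delta We_i=0$ for $i\leqslant m$.*

*For $\mathcal O\subset\mathcal Z$, let $\mathcal O^{(1)}$ be the union of all segments, in the variables $(E,J,W)$, with compatible endpoints in $\mathcal O$. Put $\mathcal O^{(k+1)}=(\mathcal O^{(k)})^{(1)}$ and $\mathcal O^{lc}=\bigcup_k\mathcal O^{(k)}$. We say that $z$ splits into $z_1,\dots,z_k$ if $z\in\{z_1,\dots,z_k\}^{lc}$.*

Note that $\mathcal O\subset\mathcal O^{(1)}$ and that splittings can be composed.

**Lemma 2.2** *We have $\mathcal Z^{(1)}=\mathcal Z$ and $\mathcal W^{(1)}=\mathcal W$. The function*

$$\Psi([E,A,S])=\log\det E+\lambda^{-5}\operatorname{tr}A$$

*is convex on every segment with compatible endpoints in $\mathcal W$.*

*Proof.* For compatible states, $\operatorname{rank}\Delta E\leqslant1$ and $\Delta E^T\Delta J=\Delta E^T\Delta W=0$. Hence $\det E$, $E^TJ$ and $E^TW$ are affine along the segment, which therefore lies in $\mathcal Z$.

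Let $[E,A,S]$ be a convex combination of compatible states $[E^\pm,A^\pm,S^\pm]\in\mathcal W$. Denote the corresponding mean by $\langle\cdot\rangle$, and put $P=P^\pm=E^\pm E^{-1}$. Then

$$\langle P\rangle=I,\qquad \langle A^\pm P\rangle=\langle P^TA^\pm P\rangle=A,\qquad\langle P^TS^\pm P\rangle=S .$$

It follows that $A>\lambda\langle P^TP\rangle\geqslant\lambda I$, that $-A<S<A$, and that

$$\langle A^\pm\rangle-A=\langle(P-I)^TA^\pm(P-I)\rangle\geqslant0. \tag{4}$$

Thus $[E,A,S]\in\mathcal W$.

Next, $n^TA^\pm P=n^TA$ and $Pn=(\det P)n$. So $\det P=n^TAn/n^TA^\pm n\geqslant\lambda^2$. Moreover, $\langle\det P\rangle=1$ and $|\det P-1|\leqslant|P-I|$ in the Frobenius norm. Taylor's formula gives $\langle\log\det P\rangle\geqslant-\lambda^{-4}\langle|P-I|^2\rangle$. By (4), $\langle\operatorname{tr}A^\pm\rangle-\operatorname{tr}A\geqslant\lambda\langle|P-I|^2\rangle$. Convexity follows, because any two points of the segment are compatible. ∎

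**Lemma 2.3** *Let $z=\theta z^++(1-\theta)z^-$ with compatible $z^\pm$. Every state $z'$ near $z$ has such a decomposition, with the same $\theta$ and $n$, whose endpoints tend to $z^\pm$ as $z'\to z$. In particular, if $\mathcal O$ is open in $\mathcal Z$, then so is $\mathcal O^{(1)}$.*

*Proof.* The linear map sending $X$ to the skew part of $E^TX$ takes $\{X:n^TX=0\}$ onto the skew matrices. Indeed, given a skew matrix $\Xi$, choose a symmetric $\Sigma$ with $\Sigma E^{-1}n=\Xi E^{-1}n$, and take $X=E^{-T}(\Xi+\Sigma)$. This right inverse can be chosen bounded locally uniformly in $E$.

The matrix $\Delta E^TJ+E^T\Delta J$ is symmetric. So, for $z'=(E',J',W')$ near $z$, we can add a small $X$ with $n^TX=0$ to $\Delta J$ and make $\Delta E^TJ'+E'^T\Delta J$ symmetric. We treat $\Delta W$ in the same way and keep $\Delta E$. Call the resulting triple $\Delta'$. The quadratic terms still vanish, so $z'+(1-\theta)\Delta'$ and $z'-\theta\Delta'$ are compatible states. ∎

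In an orthonormal basis with first vector $n$, write a positive definite matrix as $A=\begin{pmatrix}\alpha&\beta^T\\ \beta&\Gamma\end{pmatrix}$ and put

$$L_n(A)=\big(1/\alpha,\ \beta/\alpha,\ \Gamma-\beta\beta^T/\alpha\big).$$

The map $L_n$ is a homeomorphism from the positive definite matrices onto an open set. It linearizes the layering formula [5, 17].

**Lemma 2.4** *Let $\theta_j>0$ be finitely many weights with sum one.*

*(a) Suppose that $(A,S)=\sum\theta_j(A_j,S_j)$ and $(A_j-A)n=(S_j-S)n=0$. Then $[E,A,S]$ splits into the states $[E,A_j,S_j]$.*

*(b) Suppose that $A,A_j$ are positive definite with $L_n(A)=\sum\theta_jL_n(A_j)$, and that $R=\sum\theta_jR_j$ with $R_j$ symmetric and $R_jn=0$. Then $[E,A,\rho A+R]$ splits into states $[E_j,A_j,\rho A_j+R_j]$.*

*Proof.* It suffices to write the state as a mean of states that are pairwise compatible with the same $n$, in the first sense of Definition 2.3. In (a) this is immediate.

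For (b), decompose vectors into normal and tangential parts. The relation $q=Ap$ is equivalent to

$$p_n=q_n/\alpha-(\beta/\alpha)\cdot p_t,\qquad q_t=(\beta/\alpha)q_n+(\Gamma-\beta\beta^T/\alpha)p_t .$$

For each column $p$ of $E$, keep $p_t$ and $q_n$, and recompute $p_n,q_t$ with $A_j$ in place of $A$. This defines $E_j=E+n\otimes c_j$ with $n^TA_jE_j=n^TAE$ and $\det E_j=(\alpha/\alpha_j)\det E>0$. The formulas are linear in $L_n$, so $\sum\theta_j(E_j,A_jE_j)=(E,AE)$. Finally, $R_jE_j=R_jE$ and $n^TR_j=0$, which settles the third component. ∎

For a positive definite $A$ with eigenvalues $a_1,\dots,a_d$, put $a=\max a_i$ and $s_i=(1-a_i/a)^{1/2}$. Let $\mathcal G$ be the set of those $A$ for which

$$\lambda<a\prod_i(1-s_i)\qquad\text{and}\qquad a\prod_i(1+s_i)<\lambda^{-1}.$$

This set is open and contains $aI$ for $\lambda<a<\lambda^{-1}$. As $\lambda\downarrow0$, it increases and exhausts the positive definite matrices.

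**Lemma 2.5** *If $A\in\mathcal G$ and $|\rho|<1$, then $[E,A,\rho A]\in\mathcal K^{lc}$.*

*Proof.* Work in an eigenbasis of $A$ and put $k_i=1-s_i^2$. The numbers $1\pm s_i$ have arithmetic mean $1$ and harmonic mean $k_i$. We apply Lemma 2.4(b) with $n=e_i$, equal weights and $R_j=0$. It replaces $\mu\operatorname{diag}(1,\dots,1,k_i,k_{i+1},\dots,k_d)$ by the two matrices

$$(1\pm s_i)\mu\operatorname{diag}(1,\dots,1,1,k_{i+1},\dots,k_d).$$

After $d$ steps we reach the scalars $a\prod(1\pm s_i)$. ∎

## 3 Splitting near the scalar states

A *uniform neighborhood* is a set $\{[E,A,S]\in\mathcal Z:(A,S)\in O\}$ that contains $\mathcal K$, where $O$ is an open set of pairs of symmetric matrices. Define

$$\mathcal U=\bigcap\{\mathcal O^{lc}:\mathcal O\text{ is a uniform neighborhood}\}.$$

Then $\mathcal K^{lc}\subset\mathcal U\subset\mathcal W$ and $\mathcal U^{(1)}=\mathcal U$. Our aim is to show that $\mathcal U$ is open. For $m=d$ the key is the following staircase.

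**Lemma 3.1** *Let $|v|=1$, $\rho\in\mathbb R$, $\tau\geqslant0$, let $K\geqslant1$ be an integer, and put $A_k=I+4^kv\otimes v$. The state $[E,A_0,\rho A_0+\tau v\otimes v]$ splits into $[E,A_K,(\rho+\tau)A_K]$ and states $[E,I,S']$. The eigenvalues of each $S'$ lie in $[\rho-\tau,\rho+\tau]$ and differ by at most $2\tau/K$.*

*Proof.* We only use Lemma 2.4(a), whose hypotheses are preserved by $S\mapsto\rho A+\tau S$. So we may take $\rho=0$ and $\tau=1$, and we list only the pairs $(A,S)$.

Since $d\geqslant3$, there are $n_1,n_2$ such that $v,n_1,n_2$ are orthonormal. Put $V=v\otimes v$, $P_1=n_1\otimes n_1$, $P=I-P_1$ and $S_k=\frac kKI+4^kV$.

With normal $n_1$, the pair $(A_k,S_k)$ is the midpoint of

$$\Big(I,\ \frac{kI-P}K\Big)\quad\text{and}\quad\Big(I+2\cdot4^kV,\ \frac{kI+P}K+2\cdot4^kV\Big).$$

With normal $n_2$, the second pair is the midpoint of

$$\Big(I,\ \frac{kI+P-P_1}K\Big)\quad\text{and}\quad(A_{k+1},S_{k+1}).$$

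We do this for $k=0,\dots,K-1$ and note that $S_0=V$ and $S_K=A_K$. The matrices $S'$ split off at step $k$ have eigenvalues in $[\frac{k-1}K,\frac{k+1}K]$. ∎

**Proposition 3.1** *There is $\lambda_0=\lambda_0(d)\in(0,1)$ with the following property. If $m=d-1$, or if $m=d$ and $\lambda\leqslant\lambda_0$, then $\mathcal U$ contains a uniform neighborhood $\mathcal O_*$. Consequently $\mathcal U$ is open, and $\mathcal U=\mathcal O^{lc}$ for every uniform neighborhood $\mathcal O\subset\mathcal O_*$.*

*Proof.* The last assertion follows from the first, from $\mathcal U^{(1)}=\mathcal U$ and from Lemma 2.3.

Fix $a\in(\lambda,\lambda^{-1})$, $\rho_0\in(-1,1)$ and a compact neighborhood $\mathcal C\subset\mathcal G$ of $aI$. We show that $z=[E,A,S]\in\mathcal U$ for all $E$ when $(A,S)$ is close to $(aI,\rho_0aI)$.

Let $\rho$ be the least eigenvalue of $A^{-1}S$, and let $n$ be a unit eigenvector for it. The *defect* $R=S-\rho A$ satisfies $R\geqslant0$ and $Rn=0$. We may assume that $A\in\mathcal C$, and that $|\rho-\rho_0|$ and the operator norm $\|R\|$ are as small as we wish.

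*Case $m=d$.* By the spectral theorem,

$$R=\frac1{d-1}\sum_{j=1}^{d-1}\eta_jv_j\otimes v_j,\qquad |v_j|=1,\quad v_j\perp n,\quad0\leqslant\eta_j\leqslant(d-1)\|R\|.$$

By compactness, there is $\theta=\theta(\mathcal C)>0$, independent of $n$ and $v_j$, such that

$$L_n(A)=\theta L_n(I+v_j\otimes v_j)+(1-\theta)L_n(A_j^-)$$

defines matrices $A_j^-\in\mathcal G$. By Lemma 2.4(b), $z$ splits into states with the pairs

$$(A_j^-,\rho A_j^-)\quad\text{and}\quad\big(I+v_j\otimes v_j,\ \rho(I+v_j\otimes v_j)+\theta^{-1}\eta_jv_j\otimes v_j\big).$$

We apply Lemma 3.1 to the latter states, and call the whole procedure a *round*.

The constants are chosen in the following order.

1. Let $\theta_0$ be a value of $\theta$ that works for $A=I$ and $\lambda=1/2$. It then works for $A=I$ and every $\lambda\leqslant1/2$.
2. Fix an integer $K\geqslant4(d-1)/\theta_0$.
3. Choose $\lambda_0\leqslant1/2$ such that $I+4^Kv\otimes v\in\mathcal G$ for $|v|=1$ and $\lambda\leqslant\lambda_0$.

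Put $\bar\tau=(d-1)\|R\|/\theta$. A round produces states of two kinds:

* states $[E',A',\rho'A']$ with $A'\in\mathcal G$;
* states $[E',I,\rho'I+R']$ with defect $\|R'\|\leqslant2\bar\tau/K$.

In both cases $|\rho'-\rho|\leqslant\bar\tau$.

We apply further rounds, now with $\theta=\theta_0$, to the states of the second kind. Each such round at least halves the defect. The total change of $\rho$ is therefore at most $C(\mathcal C)\|R\|$. For small $\|R\|$, all values $\rho'$ stay in a fixed compact subinterval of $(-1,1)$.

By Lemma 2.5, the states of the first kind lie in $\mathcal K^{lc}$. Given a uniform neighborhood $\mathcal O$, the remaining states of the second kind lie in $\mathcal O$ after finitely many rounds. Hence $z\in\mathcal O^{lc}$, and so $z\in\mathcal U$.

*Case $m=d-1$.* The vector $\nu=E^{-T}e_d$ is orthogonal to the first $m$ columns of $E$. Choose a basis $p_1,\dots,p_{d-1}$ of $\{p:p\cdot An=0\}$ with $p_i\cdot Ap_j=\delta_{ij}$ and $p_i\cdot\nu=0$ for $i\geqslant2$.

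Fix a small $\kappa=\kappa(\mathcal C)>0$. Let $s\in\{0,\pm\kappa\}$, and let $p$ range over the vectors $p_i$ with $i\geqslant2$ and $(p_i+p_j)/\sqrt2$ with $2\leqslant i<j$. This family is nonempty because $d\geqslant3$. Put

$$A_{p,s}=A+s(Ap\otimes Ap_1+Ap_1\otimes Ap),\qquad v_{p,s}=A_{p,s}p=Ap+sAp_1 .$$

Then $(A_{p,s}-A)n=0$ and $v_{p,s}\perp n$, and the arithmetic mean of the $A_{p,s}$ is $A$. By polarization, the matrices $v_{p,s}\otimes v_{p,s}$ span all symmetric matrices that annihilate $n$. Thus $R$ is the arithmetic mean of matrices $\tau_{p,s}v_{p,s}\otimes v_{p,s}$ with $|\tau_{p,s}|\leqslant C(\mathcal C)\kappa^{-2}\|R\|$.

By Lemma 2.4(a), $z$ splits into the states $[E,A',\rho A'+\tau v\otimes v]$, where $(A',\tau,v)=(A_{p,s},\tau_{p,s},v_{p,s})$. Each of these is the midpoint of

$$[E,A^\pm,(\rho\pm\tau/\kappa)A^\pm],\qquad A^\pm=A'\pm\kappa v\otimes v. \tag{5}$$

For $n'=A'^{-1}\nu$ we have $v\cdot n'=p\cdot\nu=0$, and hence $A^\pm n'=\nu$. The two states (5) are therefore compatible in the second sense of Definition 2.3, with normal $n'/|n'|$.

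For small $\kappa$ we have $A^\pm\in\mathcal G$. For small $\|R\|$ we then have $|\rho\pm\tau/\kappa|<1$. Lemma 2.5 gives $z\in\mathcal K^{lc}$. None of the bounds depends on $E$. ∎

## 4 Non-uniqueness

We now realize the splittings by functions. Assume the hypothesis of Proposition 3.1. Let $\sigma^0$ be smooth with $\lambda<\sigma^0<\lambda^{-1}$. Let $U^0$ be a $C^{1,\gamma}$ diffeomorphism with positive Jacobian, defined near the closure of a bounded open set $D$, that maps $D$ onto a ball $\mathbb B$.

**Definition 4.1** *A subsolution is a Hölder continuous map $z=(\nabla U,J,W):\overline D\to\mathcal U$, with any positive exponent, such that $(U,J,W)=(U^0,\sigma^0\nabla U^0,0)$ near $\partial D$ and*

$$\operatorname{div}(Je_i)=\operatorname{div}(\sigma^0\nabla u_i^0),\qquad\operatorname{div}(We_i)=0\qquad\text{in }D,\quad i\leqslant m. \tag{6}$$

**Lemma 4.1** *Let $z$ be a subsolution, let $\mathcal O\subset\mathcal U$ be open, and let $\eta>0$. Every weak $L^2$-neighborhood of $z$ contains a subsolution $z'$ with*

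$$|\{z'\notin\mathcal O\}|\leqslant|\{z\notin\mathcal O^{(1)}\}|+\eta,\qquad\int_D\Psi(z')\geqslant\int_D\Psi(z)-\eta .$$

*Proof.* Let $\gamma\in(0,1)$ be a Hölder exponent of $z$. We construct $z'$ depending on a parameter $r\to0$. All constants are independent of $r$.

*Step 1: oscillation.* Choose a finite union $D_0$ of closed cubes that fills the open set $\{x\in D:z(x)\in\mathcal O^{(1)}\}$ up to measure $\eta/3$. By Lemma 2.3 and compactness, each state in $z(D_0)$ has a compatible decomposition $\theta z^++(1-\theta)z^-$ with $z^\pm$ in a fixed compact subset of $\mathcal O$. We can take $0<\theta<1$ and $(\theta,n)$ from a finite set. All these segments lie in a compact subset of $\mathcal U$.

Consider the cubes $Q\subset D_0$ of a grid with side $r$. Let $z_Q$ denote here the value of $z$ at the center of $Q$, and let $\Delta=z^+-z^-=(n\otimes c,\Delta J,\Delta W)$ belong to its decomposition. For a small fixed $\eta'>0$ we choose two functions.

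* The cutoff $\zeta\in C_c^\infty(Q;[0,1])$ is rescaled from a fixed function and equals $1$ on a fraction $1-\eta'$ of $Q$.
* The function $H$ is smooth and $1$-periodic. Its derivative takes values in $[-\theta,1-\theta]$ and equals an endpoint except on two intervals of total length $\eta'$ per period.

On $Q$, put

$$f=r^2\zeta H(n\cdot x/r^2),\qquad t=\zeta H'(n\cdot x/r^2).$$

Then $\nabla f=tn+O(r)$, and hence $\int_Qt=O(r)|Q|$.

Add $fc$ to $U$. For $i\leqslant m$ and $q=\Delta Je_i$, add to $Je_i$ the divergence-free field

$$(n\cdot\nabla f)q-(q\cdot\nabla f)n=tq+O(r).$$

For $i>m$, simply add $tq$. Treat $W$ in the same way. The new triple satisfies (6), and on $Q$ it equals $z_Q+t\Delta+O(r^\gamma)$. It remains to restore the symmetry conditions of Definition 2.2.

*Step 2: reciprocity.* For $\tilde U\in C_c^\infty(D;\mathbb R^d)$, define

$$\ell(\tilde U)_{ki}=\int_D(\nabla\tilde u_k\cdot Je_i-\nabla\tilde u_i\cdot Je_k),\qquad k,i\leqslant m,$$

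with the original $J$. The perturbation of $U$ from Step 1 has $\ell=O(r^\gamma)$, because its gradient is bounded and has mean zero on each cube.

Fix a finite-dimensional subspace that $\ell$ maps isomorphically onto its range. Subtracting an element of this subspace of size $O(r^\gamma)$, we obtain $U'$ with $\ell(U'-U)=0$.

Let $E'=\nabla U'$, and let $J'',W''$ be the fields from Step 1. Compactly supported divergence-free fields are orthogonal to gradients, so

$$\int_D(\nabla u'_k\cdot J''e_i-\nabla u'_i\cdot J''e_k)=0,\qquad k,i\leqslant m. \tag{7}$$

The same holds for $W''$, whose first $m$ columns are themselves compactly supported and divergence free.

For small $r$, the matrices $E'$ and $E'^{-1}$ are uniformly bounded, and $\det E'>0$. Extend $U'\circ(U^0)^{-1}$ by the identity outside $\mathbb B$. By Hadamard's theorem, it is a diffeomorphism of $\mathbb R^d$. Hence $U':D\to\mathbb B$ is bi-Lipschitz, uniformly in $r$.

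*Step 3: symmetry.* On $\mathbb B$, put

$$T=\frac{E'^TJ''}{\det E'}\circ U'^{-1},\qquad h=T-T^T .$$

The columns of $T$ are the Piola transforms of those of $J''$. This transform and its inverse preserve divergence-free fields.

The function $h$ has compact support. By Step 1, $\|h\|_\infty=O(r^\gamma)$ and $\|h\|_{C^\gamma}=O(r^{-2\gamma})$. Interpolation gives $\|h\|_{C^{\gamma/4}}=O(r^{\gamma/4})$.

By (7) and (T1), for $k,i\leqslant m$ we can write $h_{ki}=\sum_l\partial_lv_{lki}$ with $v_{lki}=-v_{lik}$. Put $v_{lki}=0$ if $k>m$ or $i>m$. Following Belinfante [7], define

$$Z_{ki}=-\frac12\sum_l\partial_l\big(v_{lki}-v_{kli}-v_{ilk}\big).$$

The bracket is skew in $(l,k)$, so the columns of $Z$ are divergence free. Also $Z_{ki}-Z_{ik}=-\sum_l\partial_lv_{lki}$. Thus $T+Z$ is symmetric if $m=d$. If $m=d-1$, we make it symmetric by also subtracting $h_{kd}$ from each entry $(k,d)$. This changes only the last column, which does not occur in (6).

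The correction is Hölder continuous, compactly supported and uniformly $O(r^{\gamma/4})$. Transforming back gives $J'$. We obtain $W'$ in the same way and put $z'=(E',J',W')$.

*Step 4: conclusion.* The map $z'$ takes values in $\mathcal Z$ and satisfies (6). Up to a uniform error $o(1)$, it equals $z_Q+t\Delta$ on each cube and $z$ elsewhere. Since $\mathcal U$ is open, $z'$ is a subsolution for small $r$.

Moreover, $z'\in\mathcal O$ wherever $t\in\{-\theta,1-\theta\}$. This covers all but a fraction $2\eta'+o(1)$ of each cube, which proves the first inequality if $\eta'$ is small.

From $\int_Qt=O(r)|Q|$ we get $z'\rightharpoonup z$. By Lemma 2.2, $\Psi(z_Q+t\Delta)\geqslant\Psi(z_Q)+b_Qt$ with uniformly bounded numbers $b_Q$. Integration gives the second inequality. ∎

We can now prove the main result.

**Theorem 4.1** *Let $d\geqslant3$. Suppose that $m\leqslant d-1$ and $0<\lambda<1$, or that $m=d$ and $0<\lambda<\lambda_0(d)$. Let $y_1,\dots,y_m\in H^{-1}(\Omega)$ be regular on a ball $B\subset\subset\Omega$. Then there are $\sigma_1\neq\sigma_2$ in $\mathbb A_\lambda$, equal outside an open set $D\subset B$, such that*

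$$F_D(\sigma_1,y_i)=F_D(\sigma_2,y_i)=:\phi_i,\qquad i=1,\dots,m.$$

*They can be chosen with the following additional properties.*

1. *Given $\varepsilon>0$ and $\sigma^0\in C^\infty(\mathbb R^d)$ with $\lambda<\sigma^0<\lambda^{-1}$ on $\overline\Omega$, both coefficients equal $\sigma^0$ near $\partial\Omega$ and differ from it by less than $\varepsilon$ outside $D$.*
2. *If $m=d$ and the sources are linearly independent, then $\det(\nabla\phi_1,\dots,\nabla\phi_d)\neq0$ a.e. in $D$.*

*Proof.* By linearity, we may discard dependent sources and add smooth ones. So we assume that $m\in\{d-1,d\}$ and that the sources are independent.

After the small change of $\sigma^0$ allowed by Lemma 2.1, the functions $u_i^0=F_D(\sigma^0,y_i)$ have independent gradients at some $x_0\in B$. If $m=d-1$, we complete them by a linear function $u_d^0$. After changing the sign of $y_1$ if necessary, we obtain $U^0$ and $D\subset\subset B$ as at the beginning of this section. We run the construction with a number $\lambda'>\lambda$ so close to $\lambda$ that all hypotheses still hold.

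*The first subsolution.* Take $0\neq\chi\in C_c^\infty(\mathbb B)$. Let $T$ have the upper left block

$$\begin{pmatrix}\partial_2^2\chi&-\partial_1\partial_2\chi\\-\partial_1\partial_2\chi&\partial_1^2\chi\end{pmatrix}$$

and zeros elsewhere. It is symmetric and divergence free. Put $W_0=(\det\nabla U^0)(\nabla U^0)^{-T}(T\circ U^0)$. Since $\mathcal U$ is open and contains $\mathcal K$, the map $z_0=(\nabla U^0,\sigma^0\nabla U^0,W_0)$ is a subsolution for small $\chi$.

Let a hat denote the restriction of each matrix to its first $m$ columns. Then $\hat W_0\neq0$. Testing (6) with $u_i-u_i^0$ and using $\mathcal U\subset\mathcal W$, we see that $\|\hat z\|_{L^2}$ is bounded over all subsolutions.

*Iteration.* Let $\mathcal O_k\subset\mathcal O_*$ be uniform neighborhoods whose pairs $(A,S)$ lie within $1/k$ of those of $\mathcal K$. Suppose that $z_k$ is given. Its range is a compact subset of $\mathcal U=\mathcal O_{k+1}^{lc}$, so it lies in one of the increasing open sets $\mathcal O_{k+1}^{(j)}$. Applying Lemma 4.1 $j$ times, we find a subsolution $z_{k+1}$ with

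$$|\{z_{k+1}\notin\mathcal O_{k+1}\}|\leqslant2^{-k},\qquad\int_D\Psi(z_{k+1})\geqslant\int_D\Psi(z_k)-2^{-k}, \tag{8}$$

$$|\langle\hat z_{k+1}-\hat z_k,\hat z_l\rangle|\leqslant2^{-k}\ \ (l\leqslant k),\qquad|\langle\hat W_{k+1}-\hat W_k,\hat W_0\rangle|\leqslant2^{-k-2}\|\hat W_0\|^2. \tag{9}$$

Here the products and norms are those of $L^2(D)$. For $k>l$, (9) gives

$$\|\hat z_k-\hat z_l\|^2\leqslant\|\hat z_k\|^2-\|\hat z_l\|^2+2^{2-l}.$$

Hence the bounded sequence $\|\hat z_k\|$ converges, and $\hat z_k$ is a Cauchy sequence. Its limit $(\hat E,\hat J,\hat W)$ satisfies (6), and $\hat W\neq0$ by (9). The columns of $\hat E$ are gradients of functions $\phi_i\in u_i^0+H_0^1(D)$.

By (8) and the Borel–Cantelli lemma, almost every $x$ satisfies $z_k(x)\in\mathcal O_k$ for all large $k$. Passing to a subsequence that converges a.e., we obtain

$$\hat J=\sigma\hat E,\qquad\hat W=\vartheta\hat E,\qquad\lambda'\leqslant\sigma\leqslant1/\lambda',\qquad|\vartheta|\leqslant\sigma .$$

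The scalars $\sigma,\vartheta$ are unique and measurable where $\hat E\ne0$. Where $\hat E=0$ we take $\sigma=1$ and $\vartheta=0$.

Outside $D$, put $\sigma=\sigma^0$, $\vartheta=0$ and $\phi_i=u_i^0$. Then $-\operatorname{div}(\sigma\nabla\phi_i)=y_i$ and $\operatorname{div}(\vartheta\nabla\phi_i)=0$ in $\Omega$, and $\vartheta\neq0$. We take $\sigma_1=\sigma$ and $\sigma_2=\sigma+s\vartheta$ with a small $s>0$.

*The Jacobian.* Let $m=d$. By (8), the integrals $\int_D\log\det E_k$ are bounded below. The positive parts of the integrands are bounded in $L^1$, because $E_k$ is bounded in $L^2$. Hence so are the negative parts, and Fatou's lemma gives $\det\hat E>0$ a.e. ∎

**Remark 4.1** *For regular sources, $B$ may be arbitrarily small. So, under the hypotheses of Theorem 4.1, the coefficients that are not determined by their data are dense in $\mathbb A_\lambda$ in the $L^2$-norm.*

## 5 Uniqueness

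This section shows that Theorem 4.1 is sharp. For $i=1,\dots,d+1$, let $\Lambda_i=\{2^k:k\geqslant0,\ k\equiv i\bmod(d+1)\}$ and

$$y_i=\operatorname{div}G_i,\qquad G_i(x)=\sum_{j=1}^d\sum_{\omega\in\Lambda_i}\omega^{-1/2}\sin(\omega x_j)\,e_j. \tag{10}$$

The Weierstrass sums $G_i$ belong to $C^{1/2}(\mathbb R^d)$, so these sources are regular.

**Lemma 5.1** *There is $c_0=c_0(d)>0$ with the following property. For every ball $B$ of radius $r\leqslant1$ and every array $b=(b_{ij})$, there is $\chi\in C_c^\infty(B)$ with $|\nabla^2\chi|\leqslant1$ and*

$$\Big|\Big\langle\sum_{i,j}b_{ij}\partial_jy_i,\chi\Big\rangle\Big|\geqslant c_0|b|\,r^{1/2}|B|.$$

*Proof.* The distribution equals $-\sum_{i,j}b_{ij}\sum_{\omega\in\Lambda_i}\omega^{3/2}\sin(\omega x_j)$, and each pair $(j,\omega)$ occurs once. Choose $(i,j)$ with $|b_{ij}|$ maximal. For a large constant $K$, choose $\omega\in\Lambda_i$ with $K\leqslant\omega r<2^{d+1}K$.

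Let $x_B$ be the center of $B$, and let $\psi$ be a fixed bump function on the unit ball with integral one. The function $\chi=\omega^{-2}\psi((x-x_B)/r)\sin(\omega x_j)$ satisfies $|\nabla^2\chi|\leqslant C$.

The constant part of $\sin^2(\omega x_j)$ contributes $\frac12|b_{ij}|\omega^{-1/2}r^d$ in absolute value. Every other contribution of a frequency $\omega'$ oscillates with frequency at least $\max(\omega,\omega')/2$. After two integrations by parts, these contributions sum to at most

$$C|b_{ij}|r^d\sum_{\omega'}\frac{\omega^{-2}\omega'^{3/2}}{r^2\max(\omega,\omega')^2}\leqslant CK^{-2}|b_{ij}|\omega^{-1/2}r^d .$$

It remains to fix $K$ large and to normalize $\chi$. ∎

Let $\sigma\in\mathbb A_\lambda$, $m\in\{d,d+1\}$ and $U=(F_D(\sigma,y_i))_{i\leqslant m}$. With $p$ from (T2), let $1/q=1/2-1/p$. For a ball $B\subset\Omega$ and $c\in\mathbb R^m$, put

$$M_B=(\nabla U)_B,\qquad \operatorname{osc}(B,c)=\|\nabla Uc-M_Bc\|_{2,B},\qquad\delta(B)=\min_{\lambda\leqslant a\leqslant1/\lambda}\|\sigma-a\|_{q,B}.$$

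**Lemma 5.2** *There are $\theta\in(0,1/64]$ and $L\geqslant1$, depending only on $d$ and $\lambda$, such that for $B=B_r(x)\subset\Omega$ and $B'=B_{\theta r}(x')$ with $|x'-x|\leqslant r/2$,*

$$\operatorname{osc}(B',c)\leqslant\tfrac14\sqrt\theta\operatorname{osc}(B,c)+L\delta(B)\big(|M_Bc|+\operatorname{osc}(B,c)\big)+Lr^{1/2}|c|. \tag{11}$$

*Proof.* Put $w=c\cdot U$ and $g=\sum c_i(G_i-G_i(x))$, so that $|g|\leqslant Cr^{1/2}|c|$ on $B$. Let $a$ attain $\delta(B)$, and let $v$ be harmonic in $B_{3r/4}(x)$ with the boundary values of $w$. Then

$$a\Delta(w-v)=-\operatorname{div}((\sigma-a)\nabla w+g).$$

The energy estimate, Hölder's inequality and (T2) give

$$\|\nabla(w-v)\|_{2,B_{3r/4}}\leqslant C\delta(B)\|\nabla w\|_{2,B}+Cr^{1/2}|c|.$$

The oscillation of $\nabla v$ on $B'$ is at most $C_0\theta\|\nabla v-M_Bc\|_{2,B_{3r/4}}$, with $C_0=C_0(d)$. We obtain (11) by choosing first $\theta$ small and then $L$ large. ∎

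**Theorem 5.1** *The sources $y_1,\dots,y_{d+1}$ in (10) determine $\mathbb A_\lambda$ for every $\lambda\in(0,1)$. There is $\lambda_1=\lambda_1(d)<1$ such that $y_1,\dots,y_d$ determine $\mathbb A_\lambda$ for $\lambda_1\leqslant\lambda<1$.*

*Proof.* Let $\sigma,\tilde\sigma\in\mathbb A_\lambda$ have the same solutions $U$. For $m=d$ we assume $\lambda\geqslant1/2$ and use the constants belonging to $\lambda=1/2$.

Fix $0<\kappa\leqslant\theta^{d/2}/4$ and put $e(B,c)=\operatorname{osc}(B,c)+8Lr^{1/2}|c|$. Call $(B,c)$ *flat* if $e(B,c)<\kappa|M_Bc|$. By (11),

$$e(B',c)\leqslant\tfrac14e(B,c)+L\delta(B)(|M_Bc|+e(B,c)).$$

Also $|M_{B'}c-M_Bc|\leqslant\theta^{-d/2}\operatorname{osc}(B,c)$. Therefore, whenever

$$L\delta(B)\leqslant\kappa\sqrt\theta/8, \tag{12}$$

we have

$$(B,c)\text{ flat}\quad\Longrightarrow\quad(B',c)\text{ flat and }|M_{B'}c|\geqslant\tfrac34|M_Bc|. \tag{13}$$

Let $x_0$ be a Lebesgue point of $\sigma$ and $\tilde\sigma$, with values $a$ and $\tilde a$. Choose $r_0\leqslant1$ so small that the balls $B_k=B_{r_k}(x_0)$, $r_k=\theta^kr_0$, lie in $\Omega$ and satisfy (12). The sets

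$$C_k=\{c:|c|=1,\ (B_k,c)\text{ is not flat}\}$$

are compact, and they decrease by (13).

*Case 1: no $C_k$ is empty.* This always holds for $m=d+1$, because $M_{B_k}$ then has a kernel. Take $c\in\bigcap C_k$. Since $|M_{B_k}c|\leqslant e(B_k,c)/\kappa$, (11) and (12) give

$$\operatorname{osc}(B_{k+1},c)\leqslant\tfrac12\sqrt\theta\operatorname{osc}(B_k,c)+2Lr_k^{1/2}.$$

Hence $e(B_k,c)=O(r_k^{1/2})$, and so $\|\nabla Uc\|_{2,B_k}=O(r_k^{1/2})$. The two equations imply

$$(a-\tilde a)\sum_ic_iy_i=\operatorname{div}\big((\tilde a\sigma-a\tilde\sigma)\nabla Uc\big).$$

We test with $\partial_1\chi$, where $\chi$ comes from Lemma 5.1 for $B_k$ and $b_{ij}=c_i\delta_{j1}$. This gives $|a-\tilde a|\leqslant C\|\tilde a\sigma-a\tilde\sigma\|_{2,B_k}\to0$. So $a=\tilde a$, which proves the first assertion.

*Case 2: $m=d$ and $C_k$ is empty for all large $k$.* Below, $C$ depends only on $d$, and $\kappa$ will be chosen small depending only on $d$. We then choose $\lambda_1$ so close to $1$ that $|\sigma-1|\leqslant\kappa$ and (12) holds on every ball.

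Put $\rho=\tilde\sigma/\sigma$ and $s=\|\rho-1\|_{L^\infty(\Omega)}$. Fix a large $k$, and write $B=B_k$ and $r=r_k$. All pairs $(B,c)$ with $c\neq0$ are flat, so $M_B$ is invertible. Put $\mu=r^{1/2}\|M_B^{-1}\|$.

Let $Q_0$ be a cube inscribed in $B_{\theta r}(x_0)$. For a subcube $Q$, let $\tilde B$ be the smallest concentric ball of radius $\theta^jr$, $j\geqslant1$, that contains $Q$. By (13), $(\tilde B,c)$ is flat for all $c\neq0$. The matrix $M=M_{\tilde B}$ therefore satisfies

$$(\theta^jr)^{1/2}\|M^{-1}\|\leqslant\mu,\qquad\|X\|_{2,Q}\leqslant C\kappa,\quad\text{where }X=\sigma\nabla UM^{-1}-I .$$

Since $\operatorname{div}((\rho-\rho_Q)\sigma\nabla u_i)=(\rho_Q-1)y_i$, we have

$$\partial_l\rho=-\operatorname{div}\big((\rho-\rho_Q)Xe_l\big)+(\rho_Q-1)\sum_i(M^{-1})_{il}\,y_i. \tag{14}$$

By (T3) with $p=4/3$ and the Hölder continuity of the $G_i$,

$$\|\rho-\rho_Q\|_{4/3,Q}\leqslant C\kappa\|\rho-\rho_Q\|_{4,Q}+Cs\mu .$$

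We take the supremum over $Q\subset Q_0$, which is finite because $\rho$ is bounded. For small $\kappa$, (T4) lets us absorb the first term on the right. Thus

$$\|\rho-\rho_{Q_0}\|_{4,Q_0}\leqslant Cs\mu. \tag{15}$$

Now use (14) with $Q=Q_0$ and $M=M_B$, for which again $\|X\|_{2,Q_0}\leqslant C\kappa$. Choose $l$ with $|M^{-1}e_l|$ maximal, and any $l'\neq l$. Test equation $l$ with $\partial_{l'}\chi$ and equation $l'$ with $\partial_l\chi$, and subtract. The left sides cancel. We choose $\chi$ by Lemma 5.1, on the ball inscribed in $Q_0$, for the distribution

$$\sum_i\big((M^{-1})_{il}\,\partial_{l'}y_i-(M^{-1})_{il'}\,\partial_ly_i\big).$$

With (15), this gives $|\rho_{Q_0}-1|\,\mu\leqslant C\kappa s\mu$. Letting $k\to\infty$, we obtain $|\rho(x_0)-1|\leqslant C\kappa s$.

For $m=d$, the two cases together give $s\leqslant C\kappa s$. Hence $s=0$ if $\kappa$ is small. ∎

## 6 The number of experiments

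**Theorem 6.1** *Let $\Omega\subset\mathbb R^d$, $d\geqslant3$, be a bounded domain, and let $N(\lambda)$ be the least number of regular sources that determine $\mathbb A_\lambda$. Then $N(\lambda)\in\{d,d+1\}$ for every $\lambda\in(0,1)$. There is $\lambda_*\in[\lambda_0(d),\lambda_1(d)]\subset(0,1)$ such that*

$$N(\lambda)=d+1\ \text{ for }\lambda<\lambda_*,\qquad N(\lambda)=d\ \text{ for }\lambda>\lambda_* .$$

*Proof.* The lower bounds follow from Theorem 4.1 and the upper bounds from Theorem 5.1. The sets $\mathbb A_\lambda$ are nested, so $N$ is nonincreasing. ∎

**Remark 6.1** *For $m$ experiments with exact data $\phi_i$, the energy functional of [15] becomes*

$$F(\sigma)=\sum_{i=1}^m\int_\Omega\sigma|\nabla F_D(\sigma,y_i)-\nabla\phi_i|^2dx .$$

*For the data in Theorem 4.1, $F$ vanishes on the whole segment $[\sigma_1,\sigma_2]$. Only the penalty can distinguish its points. Every reconstruction method has an $L^2$-error of at least $\frac12\|\sigma_1-\sigma_2\|_{L^2}$ for one of the two coefficients. By property 1 of the theorem, prescribing the coefficient near $\partial\Omega$, as in [15], does not remove this obstruction.*

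## 7 Conclusion and future works

For $d\geqslant3$, identifying every bounded measurable scalar coefficient takes exactly $d$ regular sources at small contrast and exactly $d+1$ at large contrast. At large contrast, even $d$ solutions whose Jacobian is nonzero almost everywhere on a subdomain need not determine the coefficient there.

Three questions remain. We have not determined the critical value $\lambda_*$. Our lower bounds use the regularity of the sources on one ball, so they do not cover every source in $L^2$ or $H^{-1}$. Finally, the sources (10) that attain the bounds are distributions, and we do not know whether bounded or smooth sources attain them.
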